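# Identifiability of the Base Measure from the Mean of a Gamma-Type Normalized Random Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed total mass, the distribution of the mean of a Dirichlet process determines the base measure. This paper establishes when the same is true of a homogeneous normalized random measure of gamma type. This means that the Lévy density is $k(v)/v$, with $k$ bounded, rapidly decreasing, and converging at the origin, in Dini's sense, to a positive limit. Let $p_i$ be the random weights and let $\beta>0$. We prove that the distribution of the mean determines every base measure with a finite moment of order $\beta$ if and only if $\mathrm E\sum_i p_i^s$ has no zero with $\operatorname{Re}s>\beta$. A moment of some finite order always suffices. For the generalized Dirichlet process with integer parameter $\gamma$, identifiability holds for every total mass if and only if $\gamma\le2$. The obstruction comes from the zeros of the partial sums of the Riemann zeta function. If $\gamma\ge19$, $\gamma\ne20,21,28$, and the total mass is large, identifiability fails even under a finite first moment, and an asymmetric base measure can produce an exactly Cauchy mean.

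**AMS Mathematics Subject Classifications:** 60G57, 62F15, 62E10.

**Key words:** Bayesian nonparametrics, generalized Dirichlet process, Markov–Krein correspondence, means of random probability measures, partial sums of the zeta function.

## 1. Introduction

The distribution theory of random means began with the identity of Cifarelli and Regazzini (1990), which links the mean of a Dirichlet process to its parameter measure. One consequence is that, for a given total mass, the law of the mean determines the parameter measure (Lijoi and Regazzini, 2004, Theorem 2). This is the Markov–Krein correspondence. Statistically, it says that an opinion about one real quantity, if compatible with the model, singles out the whole prior. Here we ask whether this survives when the gamma process is replaced by another subordinator, as in the normalized random measures with independent increments (normalized RMI) of Regazzini et al. (2003).

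Let $(J_i)$ be the points of a Poisson process on $(0,\infty)$ with intensity $\rho(\mathrm dv)=k(v)\,\mathrm dv/v$. Put $T=\sum_iJ_i$ and $p_i=J_i/T$. Let $(X_i)$ be i.i.d. from a probability measure $P_0$ on $\mathbb R$, the *base measure*, and independent of $(J_i)$. The normalized RMI and its mean are

$$\tilde P=\sum_ip_i\,\delta_{X_i},\qquad M=\int_{\mathbb R}x\,\tilde P(\mathrm dx)=\sum_ip_iX_i .$$

We say that $\rho$, or $\tilde P$, is of *gamma type* if, for some $\theta>0$,

$$\int_0^1|k(v)-\theta|\,\frac{\mathrm dv}v<\infty\qquad\text{and}\qquad\sup_{v>0}\,(1+v)^nk(v)<\infty\quad\text{for all }n. \tag{1}$$

This is assumed throughout, and $\rho$ is regarded as known. The series for $M$ converges absolutely a.s. exactly when $\iint(1\wedge v|x|)\rho(\mathrm dv)P_0(\mathrm dx)<\infty$. Under (1) this amounts to $\int\log(1+|x|)P_0(\mathrm dx)<\infty$. We write $\mathscr P_{\log}$ for the set of such $P_0$, $\mathscr P_\beta$ for those with a finite absolute moment of order $\beta>0$, and $\mathcal M(P_0)$ for the law of $M$.

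The choice $k(v)=\theta\mathrm e^{-v}$ gives the Dirichlet process, and every finite superposition of gamma processes satisfies (1). Our leading example is the *generalized Dirichlet process* with parameters $(\alpha,\gamma)$, for which $a=\alpha(\mathbb R)$, $P_0=\alpha/a$ and

$$k(v)=a\,\frac{1-\mathrm e^{-\gamma v}}{\mathrm e^v-1},\qquad\theta=a\gamma. \tag{2}$$

Lijoi et al. (2005) studied it for integer $\gamma$ and carried over several properties of Dirichlet means. In particular, they showed that a symmetric $\alpha$ gives a symmetric mean. For the Dirichlet process the converse is also true (Lijoi and Regazzini, 2004).

Let us relate the problem to earlier work. The moments of $M$ determine those of $P_0$ recursively (see the moment formulas in Pitman, 2018), which settles the case of a moment-determinate $P_0$. Beyond that case, the results known to us concern the Dirichlet, normalized stable and Pitman–Yor processes. They rest on explicit transform identities such as that of Tsilevich (1999). For these processes, Gaffi et al. (2025) recover the base measure from the law of the mean, and Dolera and Favaro (2026) solve a related problem for the joint law of the Pitman–Yor mean and variance. For other normalized RMI the law of the mean is known (Regazzini et al., 2003), but its expression offers no evident way of solving for $P_0$.

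Outside Bayesian nonparametrics, the idea that complex zeros of power sums produce log-periodic perturbations of characteristic functions goes back to Linnik's work on linear forms (see Kagan et al., 1973). For finitely many deterministic weights, Belomestny (2003) gives sufficient conditions for a linear form to determine the law of its summands, and shows that in general they cannot be weakened. Jacobsen et al. (2009) show that zeros of Mellin transforms decide whether regular variation of a weighted sum or product passes to its ingredients. Our weights are random, dependent and infinite in number, and we seek a necessary and sufficient condition for each given prior.

Section 2 introduces a critical exponent defined by the power sums of the weights. Section 3 contains the main result: this exponent is exactly the order of the moment needed for identifiability. Section 4 applies the criterion to the generalized Dirichlet process. All proofs are in Appendix A.

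## 2. Power Sums of the Weights

Define

$$Z(s)=\mathrm E\Big[\sum_ip_i^{\,s}\Big],\qquad F(s)=s\,(s+1)^{\theta-1}Z(s). \tag{3}$$

At an integer $n$, $Z(n)$ is the probability that $n$ observations come from the same atom. The values $Z(2)$ and $Z(3)$ control the prior variance and skewness computed by Lijoi et al. (2005). Our question depends on the complex zeros of $Z$.

PROPOSITION 1. *Let $\tilde P$ be of gamma type. Then $Z$ is holomorphic on $\operatorname{Re}s>0$. The function $F$ extends continuously to $\operatorname{Re}s\ge0$, satisfies $F(0)=\theta$, and tends to a positive limit as $|s|\to\infty$ there. In particular, $Z$ has finitely many zeros in each half-plane $\operatorname{Re}s\ge b>0$.*

We may therefore define the *critical exponent*

$$\beta^*=\max\{\operatorname{Re}s:\ \operatorname{Re}s>0,\ Z(s)=0\}<\infty ,$$

with $\beta^*=0$ if there is no such zero. For the Dirichlet process,

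$$Z(s)=\theta\int_0^1p^{s-1}(1-p)^{\theta-1}\mathrm dp=\frac{\Gamma(\theta+1)\Gamma(s)}{\Gamma(s+\theta)}, \tag{4}$$

so $\beta^*=0$. For other priors, zeros appear as the total mass grows.

PROPOSITION 2. *Let $\rho=a\nu$, with $\nu$ of gamma type. If $\int v^{s_1}\nu(\mathrm dv)=0$ for some $s_1$ with $\operatorname{Re}s_1>0$, then $\liminf_{a\to\infty}\beta^*\ge\operatorname{Re}s_1$.*

EXAMPLE. Superpose two gamma processes by taking $\nu(\mathrm dv)=(\mathrm e^{-v}+c\,\mathrm e^{-2v})\,\mathrm dv/v$ with $c>1$. Then $\int v^s\nu(\mathrm dv)=\Gamma(s)(1+c\,2^{-s})$ vanishes at $s=(\log c+i\pi)/\log2$. Hence $\beta^*$ is unbounded over the class (1).

## 3. Identifiability

The first result gives uniqueness at and above the critical exponent. It does not require the base measure to be determined by its moments.

PROPOSITION 3. *Let $\tilde P$ be of gamma type, and let $P_1,P_2\in\mathscr P_{\log}$ satisfy $\mathcal M(P_1)=\mathcal M(P_2)$. Then $P_1=P_2$ in each of the following cases:*

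(i) *$F$ has no zero in $\operatorname{Re}s\ge0$;*

(ii) *$P_1\in\mathscr P_\beta$ for some $\beta>0$ with $\beta\ge\beta^*$.*

Below the critical exponent, uniqueness already fails at Student's distributions. Let $\pi_r$ be the probability density proportional to $(4+x^2)^{-(r+1)/2}$. The scale is chosen only for convenience.

PROPOSITION 4. *Let $\tilde P$ be of gamma type and let $0<r<\beta^*$. There are $C<\infty$ and pairwise distinct probability densities $\pi_{r,\varepsilon}$, indexed by $\varepsilon$ in a complex disc centred at $0$, such that:*

(i) *$|\pi_{r,\varepsilon}(x)-\pi_r(x)|\le C|\varepsilon|\,\pi_r(x)$ for all $x$;*

(ii) *all the base measures $\pi_{r,\varepsilon}(x)\,\mathrm dx$ give the same law of the mean;*

(iii) *for $\varepsilon\ne0$, $\pi_{r,\varepsilon}$ is not symmetric about any point.*

The two propositions combine into the main result of the paper.

COROLLARY 5. *Let $\tilde P$ be of gamma type and let $\beta>0$. The following are equivalent:*

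(a) *$\mathcal M$ is one-to-one on $\mathscr P_\beta$;*

(b) *every $P_0\in\mathscr P_\beta$ for which $\mathcal M(P_0)$ is symmetric is itself symmetric;*

(c) *$\mathrm E\sum_ip_i^s\ne0$ whenever $\operatorname{Re}s>\beta$.*

*Moreover, if $\beta^*<1$, only Cauchy base measures give a Cauchy mean. If $\beta^*>1$, some asymmetric base measures do so as well.*

*Remark.* If $\phi$ is the characteristic function of $P_0$, then that of $M$ is $\mathrm E\prod_i\phi(tp_i)$. This is a nonlinear smoothing operator in $\phi$, so it cannot be inverted by direct perturbation. The key fact is that every multilinear term of the operator smooths at least as much as the linear term, whose symbol is $Z$. Dividing by $Z$ then yields a Volterra equation of the second kind. For Proposition 4 one must also make the solutions positive definite. We achieve this through the invariance of the Cauchy law under random averaging, known in the Dirichlet case from Yamato (1984).

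*Remark.* One boundary case is not decided here: uniqueness for base measures with no moment of positive order, when $\beta^*=0$ and $F$ vanishes on the imaginary axis. Note also that the examples of Proposition 4 are supported on the whole line, and that (1) excludes Lévy densities with a stable-like singularity, such as the inverse Gaussian one.

## 4. The Generalized Dirichlet Process

For integer $\gamma$, (2) reads $k(v)=a\sum_{j=1}^\gamma\mathrm e^{-jv}$, and so

$$\int_0^\infty v^s\rho(\mathrm dv)=a\,\Gamma(s)\,\zeta_\gamma(s),\qquad\zeta_\gamma(s)=\sum_{j=1}^\gamma j^{-s}.$$

Thus the integer scale parameters of the superposed gamma processes bring in the partial sums of the Riemann zeta function. For $\gamma\ge2$, set $b_\gamma=\sup\{\operatorname{Re}s:\zeta_\gamma(s)=0\}$. Completing work of Turán, Spira and Monach, Platt and Trudgian (2016, Theorem 1.1) proved that $b_\gamma>1$ if and only if $\gamma\ge19$ and $\gamma\notin\{20,21,28\}$.

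PROPOSITION 6. *Consider generalized Dirichlet processes with a given positive integer $\gamma$ and a given total mass $a$.*

(i) *If $\gamma\le2$, or if $a\gamma\sum_{j=1}^\gamma j^{-1}\le1$, then $\mathcal M$ is one-to-one on $\mathscr P_{\log}$.*

(ii) *If $\gamma\ge3$, then $b_\gamma>0$. For each $\beta\in(0,b_\gamma)$ and all sufficiently large $a$, there are a symmetric and an asymmetric base measure in $\mathscr P_\beta$ with the same law of the mean.*

(iii) *If $\gamma\ge19$ and $\gamma\notin\{20,21,28\}$, then (ii) applies with $\beta=1$. For all sufficiently large $a$ there is also an asymmetric base measure whose mean is exactly Cauchy.*

So the Markov–Krein uniqueness theorem extends to the generalized Dirichlet process, for every total mass, precisely when $\gamma\le2$. The same holds for the converse of the symmetry statement in Proposition 5 of Lijoi et al. (2005). We do not claim that a first moment suffices for the values of $\gamma\ge3$ omitted from (iii).

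## Appendix A

*Notation.* Constants $C$ may depend on $k$ and on fixed exponents, but not on the variables $V,W,n,\omega$ below. Integrals of measures are taken setwise.

For $b\ge0$, let $\mathscr W_b$ be the Banach algebra of transforms

$$G(s)=\int_{[0,\infty)}\mathrm e^{-sy}m(\mathrm dy),\qquad\|G\|_{(b)}=\int\mathrm e^{-by}|m|(\mathrm dy)<\infty,$$

where $m$ is absolutely continuous apart from an atom at $0$. By the Riemann–Lebesgue lemma, the mass of this atom is the limit $G(\infty)$ of $G$ at infinity in $\operatorname{Re}s\ge b$. Note that $(s+1)^{-c}\in\mathscr W_0$ for $c\ge0$. We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1): if $G\in\mathscr W_b$, $G(\infty)\neq0$ and $G$ has no zero in $\operatorname{Re}s\ge b$, then $1/G\in\mathscr W_b$.

Put $w_b(t)=\mathrm e^{-t}(1+b/t)^b$, with $w_0(t)=\mathrm e^{-t}$. Let $\mathscr X_b$ be the space of complex functions on $(0,\infty)$ with

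$$\|g\|_b=\int_0^\infty|g(t)|\,w_b(t)\,\frac{\mathrm dt}t<\infty.$$

These spaces decrease as $b$ grows. An element $G\in\mathscr W_b$ acts on $\mathscr X_b$ by $(Gg)(t)=\int g(t\mathrm e^{-y})\,m(\mathrm dy)$. Products act by composition, and $G$ maps $t^s$ to $G(s)t^s$. Since $t^bw_b(t)$ is decreasing,

$$\|Gg\|_b\le\|G\|_{(b)}\|g\|_b. \tag{A1}$$

The action is *causal*: the restriction of $Gg$ to $(0,\tau]$ depends only on that of $g$.

On the simplex $\{\omega\in(0,1]^n:\sum_j\omega_j=1\}$, let $\mu_n(\mathrm d\omega)=\mathrm d\omega_1\cdots\mathrm d\omega_{n-1}/(\omega_1\cdots\omega_n)$, with $\mu_1=\delta_1$. The substitution $u=t\omega$ gives

$$\frac{\mathrm dt}t\,\mu_n(\mathrm d\omega)=\prod_{j=1}^n\frac{\mathrm du_j}{u_j}. \tag{A2}$$

With $|u|=\sum_ju_j$, and with $b,c>0$ and $n\ge2$ in the second inequality,

$$w_b(|u|)\le w_b(u_1)\prod_{j\ge2}\mathrm e^{-u_j},\qquad w_{b+c}(|u|)\le C\,w_b(u_1)\,w_c(u_2)\prod_{j\ge3}\mathrm e^{-u_j}. \tag{A3}$$

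Finally, put $\ell=\lceil\theta\rceil$, $N=2\ell$ and, for $V>0$,

$$q_V(s)=\mathrm E\Big[\Big(\frac V{V+T}\Big)^s\Big],\qquad Q_V(s)=(s+1)^\theta q_V(s).$$

LEMMA A1. *One has $Q_V\in\mathscr W_0$ and $Q_V(\infty)=c_0V^\theta$ for a constant $c_0>0$. For $0\le b<\theta$,*

$$\|Q_V\|_{(b)}\le C\,V^b(1+V)^N .$$

*Proof.* First suppose that $T$ is a standard gamma variable of shape $\theta$, and denote the corresponding function by $Q^0_W$. The density of $\log(1+T/W)$ is

$$f_W(y)=\frac{x^\theta\mathrm e^{-x}}{\Gamma(\theta)(1-\mathrm e^{-y})},\qquad x=W(\mathrm e^y-1).$$

Let $r_W(y)=f_W(y)-W^\theta y^{\theta-1}\mathrm e^{-y}/\Gamma(\theta)$.

On $(0,1]$ we have $r_W=W^\theta y^{\theta-1}A_W(y)$, where $A_W$ is smooth on $[0,1]$, $A_W(0)=0$ and $|A_W^{(j)}|\le C(1+W)^j$ for $j\le \ell$. Hence $|r_W^{(j)}(y)|\le CW^\theta(1+W)^\ell y^{\theta-j}$ for $j\le\ell$. These derivatives are integrable at $0$, and they vanish there for $j<\ell$.

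On $[1,\infty)$ we have $|f_W^{(j)}|\le Cx^\theta(1+x)^j\mathrm e^{-x}$, $\mathrm e^{-by}\le(W/x)^b$ and $\mathrm dy\le\mathrm dx/x$. Combining the two ranges,

$$\sum_{j=0}^\ell\int_0^\infty\mathrm e^{-by}|r_W^{(j)}(y)|\,\mathrm dy\le CW^b(1+W)^N.$$

Integration by parts gives

$$Q^0_W(s)=W^\theta+(s+1)^{\theta-\ell}\int_0^\infty\mathrm e^{-sy}\Big(1+\frac{\mathrm d}{\mathrm dy}\Big)^\ell r_W(y)\,\mathrm dy,$$

which proves the lemma in the gamma case.

In general, $\eta(\mathrm dv)=(k(v)-\theta\mathrm e^{-v})\,\mathrm dv/v$ is a finite signed measure with all absolute moments finite. The same is true of $B=c_0\sum_{j\ge0}\eta^{*j}/j!$, where $c_0=\mathrm e^{-\eta(0,\infty)}$. Since

$$\mathrm E[\mathrm e^{-uT}]=(1+u)^{-\theta}\int\mathrm e^{-ux}B(\mathrm dx), \tag{A4}$$

the law of $T$ is the convolution of $B$ with the gamma law. Therefore

$$Q_V(s)=\int\Big(\frac V{V+x}\Big)^sQ^0_{V+x}(s)\,B(\mathrm dx).$$

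The first factor translates the underlying measure by $\log(1+x/V)$, and so multiplies its norm by $(V/(V+x))^b$. This gives the bound. As $B-c_0\delta_0$ is absolutely continuous, the resulting measure is absolutely continuous apart from the atom $c_0V^\theta$ at $0$. □

For $\omega$ in the simplex with $n$ coordinates, define

$$K_\omega(V)=\prod_{j=1}^nk(V\omega_j),\qquad F_\omega(s)=s(s+1)^{\theta-1}\int_0^\infty K_\omega(V)\,q_V(s)\,\frac{\mathrm dV}V .$$

LEMMA A2. *One has $F_\omega\in\mathscr W_0$ and $\|F_\omega\|_{(0)}\le C^n$. For $n=1$, $F_\omega=F$. For each fixed $n$,*

$$\|F_\omega-\theta^{n-1}F\|_{(0)}\to0\qquad\text{as }\omega_1\to1.$$

*Proof.* Consider a function $K$ and a constant $K_0$ such that

$$[K]:=|K_0|+\int_0^\infty|K(V)-K_0\mathrm e^{-V}|\,(1+V)^N\frac{\mathrm dV}V<\infty.$$

From $V\partial_Vq_V(s)=s\{q_V(s)-q_V(s+1)\}$ and an integration by parts we obtain, for $\operatorname{Re}s>0$,

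$$\begin{aligned}s(s+1)^{\theta-1}\!\int K\,q_V(s)\frac{\mathrm dV}V={}&\frac s{s+1}\int(K-K_0\mathrm e^{-V})\,Q_V(s)\frac{\mathrm dV}V+\frac{K_0}{s+1}\int\mathrm e^{-V}Q_V(s)\,\mathrm dV\\&+\frac{K_0\,s}{s+1}\Big(\frac{s+1}{s+2}\Big)^\theta\int\mathrm e^{-V}Q_V(s+1)\frac{\mathrm dV}V.\end{aligned} \tag{A5}$$

The factors in front of the integrals belong to $\mathscr W_0$; for $(1-(s+2)^{-1})^\theta$, use the binomial series. Also $\|Q_V(\cdot+1)\|_{(0)}\le\|Q_V\|_{(b)}$ with $b=\min(1,\theta/2)$. By Lemma A1, the function (A5) lies in $\mathscr W_0$ and has norm at most $C[K]$.

Take $K=K_\omega$ and $K_0=\theta^n$. Write $\theta^n\mathrm e^{-V}=\prod_j\theta\mathrm e^{-V\omega_j}$, telescope the difference of the two products, and use $1+V\le\prod_j(1+V\omega_j)$. By (1), this gives $[K_\omega]\le C^n$. Mecke's formula gives $Z(s)=\int q_V(s)\rho(\mathrm dV)$, so $F_\omega=F$ when $n=1$.

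Finally, take $K=K_\omega-\theta^{n-1}k$ and $K_0=0$. For $\omega_1\ge1/2$ we have $k(V\omega_1)(1+V)^N\le C/(1+V)$, whence

$$[K]\le\theta^{n-1}\!\int|k(V\omega_1)-k(V)|(1+V)^N\frac{\mathrm dV}V+C^n\sum_{j\ge2}\int|k(v)-\theta|\,\frac{\omega_j}{\omega_j+v}\,\frac{\mathrm dv}v .$$

The first term tends to $0$: apply continuity of dilations in $L^1$ to $k(v)-\theta\mathrm e^{-v}$, and treat $\theta\mathrm e^{-v}$ directly. The second tends to $0$ by dominated convergence. □

*Proof (of Proposition 1).* By Lemma A2, $F\in\mathscr W_0$. Formula (A5) with $K=k$ and $K_0=\theta$ gives $F(0)=\theta$ and $F(\infty)=c_0\int k(V)V^{\theta-1}\mathrm dV>0$. The zeros in $\operatorname{Re}s\ge b>0$ therefore lie in a compact subset of the domain of holomorphy, and are finite in number. □

*Proof (of Proposition 2).* Write $Z_a$ and $T_a$ to show the dependence on $a$, and let $\psi$ be the Laplace exponent of $\nu$. Then

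$$a^{s-1}Z_a(s)=\int v^s\,\mathrm E\Big[\Big(\frac{v+T_a}a\Big)^{-s}\Big]\nu(\mathrm dv),$$

and $T_a/a\to\bar\nu=\int v\,\nu(\mathrm dv)$ in probability. For $p>0$,

$$\mathrm E[(T_a/a)^{-p}]=\frac1{\Gamma(p)}\int_0^\infty u^{p-1}\mathrm e^{-a\psi(u/a)}\,\mathrm du.$$

This is finite for large $a$ by (A4), and nonincreasing in $a$ by concavity of $\psi$. Uniform integrability and Vitali's theorem now give $a^{s-1}Z_a(s)\to\bar\nu^{-s}\int v^s\nu(\mathrm dv)$, locally uniformly on $\operatorname{Re}s>0$. By Hurwitz's theorem, $Z_a$ has zeros converging to $s_1$. □

*The equation for characteristic functions.* For $g\in\mathscr X_0$ set

$$\Phi[g](t)=\mathrm E\prod_i\{1+g(tp_i)\},\qquad\Psi[g]=\sum_{n\ge1}\frac1{n!}\int F_\omega\Big[\prod_{j=1}^ng(\omega_j\,\cdot)\Big]\mu_n(\mathrm d\omega).$$

By (A1)–(A3) and Lemma A2, the $n$th term of $\Psi[g]$ has norm at most $(C\|g\|_0)^n/n!$ in $\mathscr X_0$. If $P_0\in\mathscr P_{\log}$ has characteristic function $1+g$, then $|g(t)|\le\int\min(2,t|x|)P_0(\mathrm dx)$, so $g\in\mathscr X_0$. In that case $\Phi[g]$ is the characteristic function of $M$.

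LEMMA A3. *For $g\in\mathscr X_0$, $\Phi[g](t)$ converges absolutely for a.e. $t$. For $g_1,g_2\in\mathscr X_0$, one has $\Phi[g_1]=\Phi[g_2]$ a.e. if and only if $\Psi[g_1]=\Psi[g_2]$.*

*Proof.* Let $S=(1+1/s)(s+1)^{-\theta}$, where $1/s$ acts as $g\mapsto\int_0^tg(u)\,\mathrm du/u$. This positive operator maps $\mathscr X_0$ into the a.e. finite functions.

Expand the product defining $\Phi[g]$. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) and (A2), $n!$ times the term of degree $n$ equals

$$\int\mathrm E\prod_{j=1}^ng\Big(\frac{tv_j}{|v|+T}\Big)\prod_{j=1}^n\rho(\mathrm dv_j)=\iint K_\omega(V)\,\mathrm E\prod_{j=1}^ng\Big(\omega_j\frac{tV}{V+T}\Big)\frac{\mathrm dV}V\,\mu_n(\mathrm d\omega).$$

The integral in $V$ is the action on $\prod_jg(\omega_j\cdot)$ of the measure with Laplace transform $\int K_\omega q_V\,\mathrm dV/V=SF_\omega$. Repeating the calculation with $|g|$, and with the total variations of the measures underlying the $F_\omega$, bounds the whole series by $S$ applied to an element of $\mathscr X_0$. This justifies the expansion and gives $\Phi[g]=1+S\Psi[g]$ a.e.

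It remains to show that $S$ is injective on $\mathscr X_0$. Suppose $Sg=0$, and put $h=(s+1)^{-\theta}g$ and $H(t)=\int_0^th(u)\,\mathrm du/u$. Then $tH'+H=0$ and $H(0)=0$, so $h=0$. Applying $(s+1)^{\theta-\ell}$ gives $(s+1)^{-\ell}g=0$. But $(s+1)^{-1}$ is the injective operator

$$\mathcal Ag(t)=\frac1t\int_0^tg(u)\,\mathrm du .$$

Hence $g=0$. □

Now let $d\ge0$ be such that $F$ has no zero in $\operatorname{Re}s\ge d$. By the Paley–Wiener theorem, $R_\omega=F_\omega/F$ belongs to $\mathscr W_d$, and $\|R_\omega\|_{(d)}\le C^n$. For $g,D\in\mathscr X_0$, define

$$\mathcal L_{g,D}h=\sum_{n\ge2}\frac1{(n-1)!}\int_0^1\!\!\int R_\omega\Big[h(\omega_1\cdot)\prod_{j=2}^n(g+\kappa D)(\omega_j\cdot)\Big]\mu_n(\mathrm d\omega)\,\mathrm d\kappa,\qquad\mathcal N(g,D)=\mathcal L_{g,D}D.$$

By (A1)–(A3), $\mathcal L_{g,D}$ is a bounded causal operator on $\mathscr X_d$.

The nonlinear term also gains decay at the origin. Suppose that $d=b+c$ with $0<c\le b$, and that $g\in\mathscr X_c$ and $D\in\mathscr X_b$. By the second inequality in (A3), the $n$th term of $\mathcal N(g,D)$ has norm at most $C^n\|D\|_b(\|g\|_c+\|D\|_b)^{n-1}/(n-1)!$ in $\mathscr X_d$. Each term is a continuous polynomial in $(g,D)$, so

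$$\mathcal N:\mathscr X_c\times\mathscr X_b\to\mathscr X_{b+c}\quad\text{is holomorphic.} \tag{A6}$$

In the setting of (A6), and also whenever $g\in\mathscr X_0$ and $D\in\mathscr X_d$, we have

$$\Psi[g+D]-\Psi[g]=F\,\{D+\mathcal N(g,D)\}. \tag{A7}$$

To see this, differentiate $\prod_j(g+\kappa D)(\omega_jt)$ in $\kappa$, and use the invariance of $F_\omega$ and $\mu_n$ under permutations.

LEMMA A4. *Suppose $F$ has no zero in $\operatorname{Re}s\ge d$, and let $g\in\mathscr X_0$.*

(i) *If $D\in\mathscr X_d$ and $\Psi[g+D]=\Psi[g]$, then $D=0$.*

(ii) *The operator $I+\mathcal L_{g,0}$ is invertible on $\mathscr X_d$.*

*Proof.* (i) Write $\mathcal L=\mathcal L_{g,D}$ and split $(0,\infty)$ into the intervals $(j\delta,(j+1)\delta]$. By causality, $\mathcal L$ is block lower triangular. In estimating the $j$th diagonal block through (A2), only points with $u_1>j\delta$ and $|u|\le(j+1)\delta$ contribute, and at these points $u_2,\dots,u_n<\delta$. Every diagonal block therefore has norm at most

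$$\sum_{n\ge2}\frac{C^n}{(n-1)!}\Big(\int_0^\delta(|g|+|D|)\frac{\mathrm du}u\Big)^{n-1},$$

which is less than $1$ for small $\delta$. It follows that $I+\mathcal L$, restricted to any $(0,j\delta]$, is invertible. In particular it is injective on $\mathscr X_d$. Since $F$ is invertible on $\mathscr X_d$, (A7) gives $(I+\mathcal L)D=0$, and so $D=0$.

(ii) Let $\mathcal L=\mathcal L_{g,0}$. By the preceding argument and triangularity, it suffices to invert $I+\mathcal L$ on the subspace $\mathscr X_d^\tau$ of functions vanishing on $(0,\tau]$, for some large multiple $\tau$ of $\delta$.

Let $\mathcal L^\infty$ be obtained from $\mathcal L$ by replacing $R_\omega$ with the constant $\theta^{n-1}$. By (A2), $I+\mathcal L^\infty$ acts on $h(t)/t$ as additive convolution with

$$\delta_0+\sum_{n\ge1}\frac{(\theta g(t)/t)^{*n}}{n!}.$$

Its inverse is obtained by changing the sign of $g$. This inverse preserves $\mathscr X^\tau_d$ and has norm at most $\mathrm e^{\theta\|g\|_0}$.

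Put $e_n(x)=\sup\{\|R_\omega-\theta^{n-1}\|_{(d)}:1-\omega_1\le x\}$. By Lemma A2, $e_n\le C^n$ and $e_n(0+)=0$. On $\mathscr X_d^\tau$, the norm of $\mathcal L-\mathcal L^\infty$ is at most

$$\sum_{n\ge2}\frac1{(n-1)!}\int e_n\Big(\frac{u_2+\dots+u_n}\tau\Big)\prod_{j=2}^n|g(u_j)|\,\mathrm e^{-u_j}\frac{\mathrm du_j}{u_j}.$$

This tends to $0$ as $\tau\to\infty$, by dominated convergence. A Neumann series completes the proof. □

*Proof (of Proposition 3).* Let $1+g$ and $1+g+D$ be the characteristic functions of $P_1$ and $P_2$. By Lemma A3, $\Psi[g+D]=\Psi[g]$. Case (i) is then Lemma A4(i) with $d=0$. We prove case (ii) in three steps.

*Step 1: moments.* We have $|M|^\beta\le\sum_ip_i^{\min(\beta,1)}|X_i|^\beta$, so $\mathcal M(P_1)\in\mathscr P_\beta$. Conversely, conditioning on the weights and on $X_2,X_3,\dots$ shows that $\mathrm E|M|^\beta<\infty$ implies $\mathrm E|X_1|^\beta<\infty$. Thus $P_2\in\mathscr P_\beta$.

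For a positive integer $j\le\beta$, $\mathrm E[M^j]$ equals $Z(j)\,\mathrm E[X_1^j]$ plus a polynomial in lower moments, with coefficients depending only on $\rho$. As $Z(j)>0$, the moments of $P_1$ and $P_2$ agree up to order $\lfloor\beta\rfloor$. Taylor's formula and dominated convergence give $D(t)=o(t^\beta)$ as $t\to0$.

*Step 2: reduction to a linear equation.* Choose $0<c<\min(\beta,1)$. Then choose $b$ with $\max(c,\beta-c)<b<\beta$ such that $F$ has no zero on the line $\operatorname{Re}s=b$. We have $g\in\mathscr X_c$, $D\in\mathscr X_b$ and $d:=b+c>\beta\ge\beta^*$. By (A7), the function $H=D+\mathcal N(g,D)$ satisfies $FH=0$.

Let $\mathscr O$ be the space of $h\in\mathscr X_b$ with $\mathcal A|h|(t)=o(t^\beta)$ as $t\to0$. It is preserved by $\mathcal A$, and it contains $D$ and $\mathscr X_d$. By (A6), $H\in\mathscr O$.

*Step 3: removal of the zeros.* Let $G\in\mathscr W_b$ have underlying measure $m$, and suppose $G(z)=0$ with $\operatorname{Re}z>b$. Then $G(s)/(s-z)$ is the Laplace transform of $y\mapsto-\int_{(y,\infty)}\mathrm e^{z(y-x)}m(\mathrm dx)$, and so belongs to $\mathscr W_b$.

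Apply this to the finitely many zeros $s_j$ of $F$ in $\operatorname{Re}s>b$, counted with multiplicity. We get

$$F(s)=F_0(s)\prod_j\frac{s-s_j}{s+1},$$

where $F_0\in\mathscr W_b$ is invertible by the Paley–Wiener theorem. Hence $\prod_j\{I-(1+s_j)\mathcal A\}H=0$.

The kernel of $I-(1+s_j)\mathcal A$ consists of the multiples of $t^{s_j}$. Since $\operatorname{Re}s_j\le\beta$, the function $t^{s_j}$ is not in $\mathscr O$. Each factor is therefore injective on $\mathscr O$, and $H=0$. It follows that $D=-\mathcal N(g,D)\in\mathscr X_d$, and Lemma A4(i) gives $D=0$. □

*Proof (of Proposition 4).* Let $s_0$ be a zero of $Z$ with $\operatorname{Re}s_0=\beta^*$. It is not real, because $Z>0$ on $(0,\infty)$. Choose $0<c<\min(r,1)$ and $b\in[r,\beta^*)$ with $d:=b+c>\beta^*$.

*Step 1: removal of a Cauchy factor.* By the integral representations of the Bessel function $K_{r/2}$ (Olver et al., 2010, (10.32.8) and (10.32.11)), the characteristic function of $\pi_r$ is $\mathrm e^{-2t}(1+g(t))$ for $t>0$, where

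$$g(t)=\frac1{\Gamma(r)}\int_0^\infty\mathrm e^{-u}u^{r-1}\big\{(1+4t/u)^{(r-1)/2}-1\big\}\,\mathrm du.$$

This function is holomorphic on $\operatorname{Re}t>0$. There it satisfies $|g(t)|\le C|t|^{c'}(1+|t|)^r$ for any fixed $c'\in(c,\min(r,1))$. Hence $g_\lambda(t)=g(\lambda t)$ defines a holomorphic $\mathscr X_c$-valued function of $\lambda$ near $1$. Likewise $z_\lambda(t)=(\lambda t)^{s_0}$ is holomorphic with values in $\mathscr X_b$, and $Fz_\lambda=F(s_0)z_\lambda=0$.

*Step 2: exact solutions.* Consider the equation

$$h+\mathcal N(g_\lambda,\ \varepsilon z_\lambda+h)=0,\qquad h\in\mathscr X_d.$$

By (A6), its left side is holomorphic in $(\lambda,\varepsilon,h)$, and it vanishes when $\varepsilon=0$ and $h=0$. Its derivative in $h$ at $(1,0,0)$ is $I+\mathcal L_{g,0}$, which is invertible by Lemma A4(ii). The implicit function theorem in complex Banach spaces gives $\delta>0$ and a holomorphic solution $h_{\lambda,\varepsilon}$ for $|\lambda-1|<2\delta$ and $|\varepsilon|<\delta$, with $\|h_{\lambda,\varepsilon}\|_d\le C|\varepsilon|$.

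Put $D_{\lambda,\varepsilon}=\varepsilon z_\lambda+h_{\lambda,\varepsilon}$. By (A7) and Lemma A3,

$$\Phi[g_\lambda+D_{\lambda,\varepsilon}]=\Phi[g_\lambda]\quad\text{a.e.},\qquad\|D_{\lambda,\varepsilon}\|_b\le C|\varepsilon|. \tag{A8}$$

For real $\lambda\le1$ close to $1$, the function $D_{1,\varepsilon}(\lambda\,\cdot)$ also satisfies the equation in (A8), because $\Phi$ commutes with dilations. It differs from $D_{\lambda,\varepsilon}$ by an element of $\mathscr X_d$. By Lemma A4(i),

$$D_{\lambda,\varepsilon}(t)=D_{1,\varepsilon}(\lambda t)\quad\text{for a.e. }t. \tag{A9}$$

*Step 3: positivity.* Fix $x\in\mathbb R$. The function

$$\Lambda_x(\lambda)=\lambda\int_0^\infty\mathrm e^{-(2+ix)\lambda t}D_{\lambda,\varepsilon}(t)\,\mathrm dt$$

is holomorphic on the convex set where $|\lambda-1|<2\delta$ and $\operatorname{Re}\{(2+ix)\lambda\}>3/2$. By (A9) it is constant on a real segment, hence on the whole set. Evaluate it at $\lambda=1-i\delta\operatorname{sgn}x$, and use $w_b(t)\ge\mathrm e^{-t}(b/t)^b$. With $C$ independent of $x$ and $\varepsilon$, this gives

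$$|\Lambda_x(1)|\le C|\varepsilon|\sup_{t>0}t^{1+b}\mathrm e^{-(1+\delta|x|)t}\le C|\varepsilon|(1+|x|)^{-1-b}. \tag{A10}$$

Let $\Delta(t)=\mathrm e^{-2t}D_{1,\varepsilon}(t)$ and $\Delta(-t)=\overline{\Delta(t)}$ for $t>0$. Then $\Delta$ is integrable, and its inverse Fourier transform is the real function $u_\varepsilon(x)=\pi^{-1}\operatorname{Re}\Lambda_x(1)$. Since $b\ge r$, (A10) gives $|u_\varepsilon|\le C|\varepsilon|\pi_r$.

By Fourier inversion, $\Delta$ agrees a.e. with the continuous function $\int\mathrm e^{itx}u_\varepsilon(x)\,\mathrm dx$. As $\int_0^1|\Delta|\,\mathrm dt/t<\infty$, we must have $\int u_\varepsilon=0$. Thus, for small $\varepsilon$, $\pi_{r,\varepsilon}=\pi_r+u_\varepsilon$ is a probability density satisfying (i). Its characteristic function is $\mathrm e^{-2t}(1+g+D_{1,\varepsilon})$ for a.e. $t>0$.

*Step 4: conclusion.* Because $\sum_ip_i=1$, the corresponding mean has characteristic function $\mathrm e^{-2t}\Phi[g+D_{1,\varepsilon}](t)$ for a.e. $t>0$. By (A8) this equals $\mathrm e^{-2t}\Phi[g](t)$, and (ii) follows by continuity.

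Next, $D_{1,\varepsilon}-\varepsilon t^{s_0}\in\mathscr X_d$ while $t^{s_0}\notin\mathscr X_d$. Distinct values of $\varepsilon$ therefore give distinct densities.

If $\pi_{r,\varepsilon}$ were symmetric about $x_0$, the mean would be symmetric about both $x_0$ and $0$, which forces $x_0=0$. Then $D_{1,\varepsilon}$ would be real, and $\operatorname{Im}(\varepsilon t^{s_0})$ would belong to $\mathscr X_d$. Since $s_0$ is not real, this is impossible for $\varepsilon\ne0$. This proves (iii). □

*Proof (of Corollary 5).* Condition (c) says that $\beta\ge\beta^*$, so it implies (a) by Proposition 3. If $\mathcal M(P_0)$ is symmetric about $x_0$, then $P_0$ and its reflection about $x_0$ have the same image under $\mathcal M$. Hence (a) implies (b). If (c) fails, Proposition 4 with $r\in(\beta,\beta^*)$ shows that (b) fails.

Every Cauchy law is fixed by $\mathcal M$, because $\sum_ip_i=1$. If $\beta^*<1$, apply Proposition 3 with $\beta\in(\beta^*,1)$. If $\beta^*>1$, apply Proposition 4 with $r=1$. □

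*Proof (of Proposition 6).* (i) By Propositions 1 and 3, it suffices to show that $Z(s)\ne0$ for $\sigma=\operatorname{Re}s\ge0$, $s\ne0$, where $Z$ is extended by continuity. For $\gamma=1$ this follows from (4).

*The case $\gamma=2$.* Here $\tilde P=W\mathscr D_1+(1-W)\mathscr D_2$, where $\mathscr D_1,\mathscr D_2$ are Dirichlet processes with parameter $\alpha$, independent of each other and of $W=G_1/(G_1+G_2/2)$. The variables $G_1,G_2$ are independent standard gamma of shape $a$. Let $Y=G_2/G_1$, which has density proportional to $y^{a-1}(1+y)^{-2a}$ and the same law as $1/Y$. For $x>0$ put

$$f(x)=\mathrm E[(1+xY)^{-s}],\qquad g(x)=2\,\mathrm E\Big[(1+xY)^{-s}\frac Y{1+Y}\Big].$$

By (4),

$$Z(s)=\frac{\Gamma(a+1)\Gamma(s)}{\Gamma(s+a)}\,\{f(1/2)+f(2)\}.$$

We show that $|f(2)|<|f(1/2)|$. Write $\vartheta=x\,\mathrm d/\mathrm dx$. Integration by parts gives $\vartheta f=a(g-f)$, and differentiation gives $\vartheta(g-2f)=x(\vartheta+s)g$. Consequently $(1-x)\vartheta g=2a(g-f)+xsg$. For $\mathcal E=|f|^2-|g|^2$, these equations yield

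$$(x-1)\,\vartheta\mathcal E+a(x+1)\,\mathcal E=a(3-x)|f-g|^2+2x\sigma|g|^2\ge0\qquad(0<x\le3). \tag{A11}$$

At $x=1$, beta integrals give

$$f(1)=\frac{\Gamma(2a)\Gamma(a+s)}{\Gamma(a)\Gamma(2a+s)}\ne0,\qquad g(1)=\frac{2a}{2a+s}\,f(1).$$

So $\mathcal E>0$ near $1$. Apply Gronwall's inequality to (A11), starting at points close to $1$ and moving away from $1$ in each direction. It shows that $\mathcal E>0$ on $(0,3]$. Hence $\vartheta|f|^2=2a\{\operatorname{Re}(\bar fg)-|f|^2\}<0$ there, as required.

*The case of small $a$, with $\gamma\ge3$.* Let $L(u)=\mathrm E[\mathrm e^{-uT}]=\prod_{l=1}^\gamma(1+u/l)^{-a}$. Substituting $V=uT$ in $Z(s)=\int q_V(s)\rho(\mathrm dV)$ gives

$$Z(s)=\int_0^\infty\mathrm e^{-sy}h(y)\,\mathrm dy,\qquad h(y)=a(1+u)\sum_{j=1}^\gamma L(ju),\quad u=\frac1{\mathrm e^y-1}.$$

For $j\le\gamma$ and $u>0$,

$$\frac{\mathrm d}{\mathrm du}\log\{(1+u)L(ju)\}=\frac1{1+u}-a\sum_{l=1}^\gamma\frac j{l+ju}>\frac1{1+u}\Big(1-a\gamma\sum_{l=1}^\gamma\frac1l\Big)\ge0.$$

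So $h$ is strictly decreasing. For $\tau>0$ and $\sigma>0$, summing over the periods of the sine gives

$$-\operatorname{Im}Z(\sigma+i\tau)\ge\int_0^{2\pi/\tau}\mathrm e^{-\sigma y}h(y)\sin(\tau y)\,\mathrm dy>0.$$

The integral remains positive at $\sigma=0$. Since $Z(\bar s)=\overline{Z(s)}$ and $Z>0$ on $(0,\infty)$, part (i) is proved.

(ii) We show that $b_\gamma>0$ by Bohr's classical use of Kronecker's theorem. Let $p$ be the largest prime not exceeding $\gamma$. It is odd, and $2p>\gamma$ by Bertrand's postulate. Put $A(s)=\zeta_\gamma(s)-p^{-s}$.

Suppose $|A(s)|\ge p^{-\operatorname{Re}s}$ throughout $\operatorname{Re}s>0$. Then $1/A$ is bounded on that half-plane and has modulus at most $1$ on its boundary. The Phragmén–Lindelöf principle gives $|A|\ge1$. This contradicts $A(\sigma+i\pi/\log2)=1-2^{-\sigma}+O(3^{-\sigma})$ as $\sigma\to\infty$.

Since $A(s)\to1$ as $\operatorname{Re}s\to\infty$, continuity now provides $s_1$ and $\chi$, with $\operatorname{Re}s_1>0$ and $|\chi|=1$, such that $A(s_1)+\chi p^{-s_1}=0$. By Kronecker's theorem there are real $\tau_n$ with $p^{-i\tau_n}\to\chi$ and $q^{-i\tau_n}\to1$ for all primes $q<p$. Then $\zeta_\gamma(s+i\tau_n)\to A(s)+\chi p^{-s}$ locally uniformly, and Hurwitz's theorem gives $b_\gamma\ge\operatorname{Re}s_1>0$.

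By Proposition 2, $\liminf_{a\to\infty}\beta^*\ge b_\gamma$. For $\beta<b_\gamma$ and large $a$, Proposition 4 with $r\in(\beta,\beta^*)$ supplies the two base measures.

(iii) Here $b_\gamma>1$ by the theorem of Platt and Trudgian, so $\beta^*>1$ for all large $a$. The claims follow from (ii) and Corollary 5. □
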